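# Alternating quantifiers over L/U parameters do not make timed games harder to solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to exclude Zeno behaviours from a timed game is to make each player wait a minimum time between two of its moves. One then asks whether, for every such dwell time of the environment, there is a dwell time with which the controller wins. We decide a general class of questions of this form. We consider diagonal-free timed parity games with perfect information and without invariants, whose guards contain real parameters. The parameters obey the L/U restriction: raising a given parameter always favours the same player. Each parameter ranges over its own interval, with integer or infinite ends. We prove that deciding whether the controller wins under an arbitrary prefix of quantifiers on the parameters is EXPTIME-complete, as it is without parameters. The number of alternations is part of the input. The proof replaces the parameters by a finite guessing game, in which cheating about a parameter shows up as a Zeno-like behaviour.

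## Introduction

Timed automata [2] extend finite automata with real-valued clocks. In a timed game [22], the transitions are shared between a controller and its environment, and one looks for a strategy of the controller that enforces a specification. Dense time allows *Zeno* plays, where infinitely many moves fit in a bounded interval. No physical system behaves in this way, so neither player should be allowed to rely on such plays.

Herbreteau and Srivathsan [16] showed that the cost of detecting Zeno and non-Zeno runs on an abstract zone graph depends on what the abstraction remembers, in particular about the order of the clocks. They concluded by asking for substitutes for the notion of Zenoness. A familiar substitute is a *dwell time*, that is, a positive lower bound on the delay between two moves. It is also closer to implementation, since a controller can let time diverge and still need to act faster and faster [9].

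The substitute has a price: it contains an unknown constant. In a game there are two such constants, and a faster environment may call for a faster controller. The counterpart of "a non-Zeno controller wins against every non-Zeno environment" is therefore

$$\forall \varepsilon>0\ \ \exists \delta>0:\quad \text{the controller wins with dwell time } \delta \text{ against dwell time } \varepsilon .$$

Other unknown constants enter in the same way. Tolerances should be small enough, deadlines should be large enough, and those of one player may depend on those of the other.

Parametric timed automata have an undecidable reachability problem [3]. The parameters above are special, however: raising one of them always favours the same player. This is the *L/U restriction* [18, 19]. It suggests replacing each parameter by $0$ or $\infty$, but that forgets the order of the quantifiers, which matters. Substituting concrete values is costly too. We will see a fixed game where one parameter must be exponentially small in the previous one.

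In this paper, we prove that for L/U timed parity games, with each parameter ranging over its own interval, the problem

$$\mathsf Q_1p_1\in I_1\ \cdots\ \mathsf Q_kp_k\in I_k:\quad\text{the controller wins}$$

is EXPTIME-complete. The quantifiers are arbitrary and their number is part of the input. Parameters that tend to infinity can be interleaved with parameters that tend to a finite bound. Thus, in games, dwell times are in the same complexity class as the usual treatment of Zenoness [11]. The theorem extends to unknown sampling rates, provided that each rate restricts only the player who chooses it.

Our algorithm never computes a value for a parameter. It builds a finite *guessing game*, where the player who chooses a parameter answers all questions about it. A player who gives answers that no value could justify produces a Zeno-like behaviour, and the first parameter for which this happens determines the loser.

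### Related work

L/U automata were introduced by Hune et al. [18], who decide reachability by substituting extreme values. Bozzelli and La Torre [8] decide whether a Büchi run exists for some, or for all, integer valuations. Jovanović, Lime and Roux [19] define L/U games and decide whether some valuation wins a reachability game. We know of no earlier decision procedure for L/U games under alternating quantifiers. Properties that are sensitive to deadlocks are not monotone in the parameters and can be undecidable for L/U automata [4]. They are outside our setting.

A single small imprecision is the subject of robust model checking [13] and robust synthesis [25, 5]. Timed parity games with a given jitter and response time are solved in [11]. Unknown sampling rates are studied in [9, 1].

Our proof builds on several earlier ideas. Replacing a bound by an $\omega$-regular condition, and recovering the bound from a finite-memory strategy, is used for prompt specifications [21] and for the constants of timed controllers [10]. Colcombet and Göller [12] solve untimed games in which both players announce bounds on counters, and our treatment of large parameters is in that spirit. For small parameters, we use the absence of infinite monotone chains together with a midpoint rule. Both appear in the work of Exibard, Filiot and Khalimov on one-sided register games [15], and related arguments appear in population control [6]. Enriching a finite abstraction with guesses follows the guessing zone graph [17, 16]. What we add is a construction in which both players choose real dates and any number of scales, owned by either player, are handled together. It stores only polynomially many points, so alternations do not add exponentials.

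### Organization of the paper

Section 1 defines the problem and states the main theorem. In Section 2 we replace parameters by tests on integer scales. Section 3 presents the guessing game, and Section 4 proves it correct. The main theorem follows in Section 5. Section 6 discusses dwell times, sampling rates and the restrictions on parameters. We conclude in Section 7.

## 1. Quantified problems for timed games

### 1.1. Parametric timed games

Let $X$ be a finite set of clocks and let $p_1,\dots,p_k$ be real parameters. An *atom* has the form $x\bowtie\theta$, where $x\in X$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $\theta=c+\sum_j a_jp_j$. The integers $c$ and $a_j$ are written in binary. A *guard* is a conjunction of atoms, and $x=c$ abbreviates two atoms.

A *parametric timed game* is a tuple $\mathcal G=(Q,q_0,X,T_C,T_E,\Omega,F)$. Here $Q$ is a finite set of states, $q_0\in Q$ and $F\subseteq Q$. The finite sets $T_C$ and $T_E$ contain the transitions of *Controller* and of *Environment*. A transition $(q,g,R,q')$ has a guard $g$ and resets the clocks in $R$. The map $\Omega$ gives each transition a priority, written in unary.

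We describe plays using dates. A configuration consists of a state $q$, the current date $\tau$, and the date $\tau_x$ of the last reset of each clock $x$. The value of $x$ is $\tau-\tau_x$. Initially the state is $q_0$ and all dates are $0$. Once the parameters are fixed, a round goes as follows.

- Controller proposes a date $\tau'\ge\tau$ and a transition of $T_C$ from $q$ whose guard holds at $\tau'$. It may instead propose to wait forever, in which case $\tau'=\infty$.
- Environment either accepts the proposal, or takes a transition of $T_E$ from $q$ at a finite date in $[\tau,\tau']$ at which its guard holds.

If an infinite wait is accepted, Controller wins iff $q\in F$. Otherwise infinitely many transitions are taken, and Controller wins iff the largest priority seen infinitely often is even. We say that Controller *wins the game* if it has a winning strategy, and that Environment wins the game otherwise.

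Zeno plays get no special treatment in this definition. The convention of [14], which blames a player for Zeno plays, becomes a parity condition after adding finite memory and one clock with parameter-free atoms. It is therefore covered.

We will compare several ways of evaluating guards. An *interpretation* gives each occurrence of an atom on $x$ a truth value that depends on $\tau$ and $\tau_x$. Every parameter valuation is an interpretation. Let $A$ be a player and $\bar A$ its opponent. An interpretation $J$ is *at least as good for $A$* as $I$ if:

- in the guards of $A$, every atom true under $I$ is true under $J$;
- in the guards of $\bar A$, every atom true under $J$ is true under $I$.

**Lemma 1.1.** *If $A$ wins under $I$, and $J$ is at least as good for $A$ as $I$, then $A$ wins under $J$.*

*Proof.* If $A$ is Controller, its winning strategy for $I$ remains legal under $J$ and produces a subset of the same plays. The statement for Environment is the contrapositive, with $I$ and $J$ exchanged. ∎

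### 1.2. The quantified L/U problem

Raising $p_j$ *weakens* an atom if the atom is an upper bound with $a_j>0$ or a lower bound with $a_j<0$. It *strengthens* the atom in the two opposite cases.

**Definition 1.2 (L/U game).** A parametric timed game is an *L/U game* if for each parameter $p_j$ there is a player $A$ such that raising $p_j$ strengthens no atom of $A$ and weakens no atom of $\bar A$.

We study the following problem.

> **Input.** An L/U game $\mathcal G$, quantifiers $\mathsf Q_1,\dots,\mathsf Q_k\in\{\exists,\forall\}$, and non-empty real intervals $I_1,\dots,I_k\subseteq[0,\infty)$ with ends in $\mathbb N\cup\{\infty\}$. Each finite end may be open or closed.
>
> **Quantified L/U problem.** Is the sentence $\mathsf Q_1p_1\in I_1\cdots\mathsf Q_kp_k\in I_k$: "Controller wins $\mathcal G$ under $(p_1,\dots,p_k)$" true?

**Theorem 1.3.** *The quantified L/U problem is EXPTIME-complete.*

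The proof is given in Section 5 and relies on Sections 2 to 4.

### 1.3. An example

Consider the following L/U game $\mathcal G_{half}$, with parameters $\delta$ and $P$. All priorities are odd, and $F=\{q_1,q_4\}$.

| Player | From | Guard | Reset | To |
|---|---|---|---|---|
| Controller | $q_0$ | $x\ge\delta\wedge y\le 1-\delta$ | $z$ | $q_1$ |
| Environment | $q_1$ | $z\le 0$ | $y$ | $q_3$ |
| Environment | $q_1$ | $z\le 0$ | $x$ | $q_2$ |
| Controller | $q_2$ | $y=1$ | $y$ | $q_3$ |
| Controller | $q_3$ | $x=1$ | $x$ | $q_0$ |
| Controller | $q_0$ | $w\ge P\wedge y\le 1$ | | $q_4$ |

**Proposition 1.4.** *Let $P\ge2$ be an integer and $\delta>0$. Controller wins $\mathcal G_{half}$ if $\delta\le2^{-P}$, and loses if $\delta>2^{-(P-1)}$.*

*Proof.* A player who misses its transition loses. Number the visits to $q_0$ from $0$. At visit $i$, clock $x$ was last reset at a date $i+a_i$ and clock $y$ at a date $i-1+b_i$, where $[a_0,b_0]=[0,1]$. Controller can move to $q_1$ at the dates $i+u$ with $a_i+\delta\le u\le b_i-\delta$. Environment then chooses whether $[a_{i+1},b_{i+1}]$ is $[a_i,u]$ or $[u,b_i]$. State $q_4$ can be entered from visit $i$ iff $i+b_i\ge P$.

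If $\delta\le2^{-P}$, Controller reaches visit $P$ by choosing midpoints. Conversely, Controller must reach visit $P-1$. If Environment always keeps the shorter part, this requires $\delta\le b_{P-1}-a_{P-1}\le 2^{-(P-1)}$. ∎

Over the positive reals, the sentence with prefix $\forall P\,\exists\delta$ is thus true, and the one with prefix $\exists\delta\,\forall P$ is false. No substitution that ignores the order of the quantifiers can decide both.

## 2. From parameters to scales

### 2.1. Small and large parameters

The *owner* of a parameter is Controller if its quantifier is $\exists$, and Environment otherwise. By Lemma 1.1, moving a parameter towards one particular end of its interval can only help its owner, whatever the other parameters are. There are three cases.

- This end belongs to the interval. We substitute it for the parameter and drop the quantifier.
- This end is an integer $e$ outside the interval. We write the parameter as $e+z$ or $e-z$ with $z>0$, and call the new parameter $z$ *small*.
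- This end is $\infty$. We call the parameter *large*.

We rename the remaining parameters $z_1,\dots,z_k$, in the order of their quantifiers. An index $j$ is called a *scale*, small or large, and $O_j$ denotes its owner. The *magnitude* of $z_j$ is $1/z_j$ if $j$ is small, and $z_j$ if $j$ is large. A greater magnitude is at least as good for $O_j$.

Let $C\ge1$ be an integer that bounds the finite ends of the intervals, as well as $|c|+\sum_j|a_j|$ for every atom of the rewritten game. Every magnitude greater than $C$ is then allowed for every parameter. We put $K=4C$.

### 2.2. Replacing atoms by tests

A *scale vector* is a tuple $N=(N_1,\dots,N_k)$ of integers such that $N_{j-1}$ divides $N_j$ and $N_j\ge K^3N_{j-1}$ for all $j$, where $N_0=1$. We associate with it an interpretation $[N]$, in which each atom depends on at most one scale.

Parameter-free atoms keep their meaning. Consider another atom $x\bowtie\theta$, with $\theta=c+\sum_ia_iz_i$. Its *leading scale* $j$ is the last large scale with $a_j\ne0$ if there is one, and the first small scale with $a_j\neq0$ otherwise. If $j$ is large and $a_j<0$, then $[N]$ evaluates the atom as if $\theta$ were negative. In the other cases we define a *test* and a *slack*.

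| Leading scale | Test | Slack |
|---|---|---|
| large, $a_j>0$ | $\lfloor\tau\rfloor-\lfloor\tau_x\rfloor\le N_j$ | $\theta-x$ |
| small, $a_j>0$ | $[\tau_x+c,\ \tau]$ contains two multiples of $1/N_j$ | $x-\theta$ |
| small, $a_j<0$ | $[\tau,\ \tau_x+c]$ contains two multiples of $1/N_j$ | $\theta-x$ |

An interval whose ends are in the wrong order is empty. In each row, the slack grows with the magnitude of $z_j$. By the L/U restriction, an atom in a guard of $O_j$ therefore says that the slack is $>0$ or $\ge0$, and $[N]$ interprets it as the test. An atom in a guard of the other player says that the slack is $<0$ or $\le0$, and $[N]$ interprets it as the negation of the test.

For a player $A$, let $\pi^A(N)$ be the valuation that gives $z_j$ the magnitude

$$\lambda_j=KN_j\ \text{ if } O_j=A,\qquad \lambda_j=N_j/K\ \text{ otherwise.}$$

We have $\lambda_j\ge K^2>C$ for all $j$, and $\lambda_j\ge K\lambda_i$ for $i<j$.

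**Lemma 2.1.** *The valuation $\pi^A(N)$ is at least as good for $A$ as $[N]$.*

*Proof.* Take an atom with leading scale $j$, and evaluate $\theta$ under $\pi^A(N)$. When the atom has a test, it suffices to prove:

1. if $O_j=A$ and the test holds, then the slack is positive;
2. if $O_j=\bar A$ and the slack is non-negative, then the test holds.

These give the required implications for the atoms of $O_j$, and their contrapositives give them for the atoms of the other player.

Suppose that $j$ is large. The terms of $\theta$ other than $a_jz_j$ contribute at most $C\lambda_j/K=\lambda_j/4$ in absolute value. Hence $\theta$ has the sign of $a_j$, which settles the case $a_j<0$. For $a_j>0$ we get $\lambda_j/2\le\theta\le C\lambda_j$. In (1), the test gives $x<N_j+1\le KN_j/2\le\theta$. In (2), we have $x\le\theta\le N_j$, so the test holds.

Suppose that $j$ is small. The other parameters of $\theta$ are small and come later, so they contribute at most $1/(4\lambda_j)$. Hence $\theta-c$ has the sign of $a_j$, and
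$$1/(2\lambda_j)\le|\theta-c|\le C/\lambda_j .$$
The slack equals $L-|\theta-c|$, where $L$ is the right end minus the left end of the interval in the test. In (1), we have $L\ge1/N_j>|\theta-c|$. In (2), we have $L\ge|\theta-c|\ge 2/N_j$, so the test holds. ∎

### 2.3. Scale games

Small tests concern the fractional parts of dates, which we call *phases*. Large tests concern their integer parts. The next model separates the two. We write $\Gamma_j$ for the set of multiples of $1/N_j$ in $[0,1]$, so that $\{0,1\}=\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_k$.

**Definition 2.2 (Scale game).** A *scale game* has $n$ *registers* with values in $[0,1)$ and $n$ *timers* with values in $\mathbb N$, all initially $0$. It has a finite graph of states, with an initial state and no dead ends. Each state has a player, a priority and one of the following instructions:

- $\mathtt{write}\ r$: the player puts any value in register $r$;
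- $\mathtt{write}_j\ r$, where $j$ is small and the player is $O_j$: the same, but the value must be in $\Gamma_j$;
- $\mathtt{assert}\ r<r'$, or $\mathtt{assert}\ r\le r'$;
- $\mathtt{inc}$: all timers are incremented;
- $\mathtt{reset}\ y$: timer $y$ is set to $0$;
- $\mathtt{assert}_j\ y$, where $j$ is large and the player is $O_j$: this asserts $y\le N_j$.

Given a scale vector $N$, the player of the current state executes the instruction. It loses at once if the instruction is a false assertion, and otherwise it chooses a successor. Infinite plays are decided by the parity condition.

**Lemma 2.3.** *One can build in exponential time a scale game $\mathcal S$, with $n=|X|+6$ and polynomially many priorities, such that for every scale vector $N$, Controller wins $\mathcal G$ under $[N]$ iff it has a winning strategy in $\mathcal S$ with $N$.*

*Proof.* We first confine each round to one time unit. Controller either proposes a transition at a date in $[\tau,\lfloor\tau\rfloor+1)$, or *passes*. After a pass, Environment may move at any date of that interval. If it does not, the date becomes $\lfloor\tau\rfloor+1$.

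This does not change the winner. A distant proposal is simulated by passes followed by a proposal, and an infinite wait by infinitely many passes. Conversely, from a strategy with passes, Controller computes what it would do if Environment stayed silent, and proposes that. In both directions the same transitions can occur at the same dates.

The game $\mathcal S$ has a register $r_x$ for the phase of $\tau_x$ and a timer $y_x=\lfloor\tau\rfloor-\lfloor\tau_x\rfloor$, for each clock $x$. Three registers hold the current phase and the phases chosen by the two players. Two registers are auxiliary, and one stays at $0$. The state records $q$ and all the numbers $\min(y_x,C+2)$. A register is copied by a write followed by two assertions.

A round is simulated as follows. A player who chooses a transition writes the phase $u$ of its date, asserts that $u$ is in the allowed range, and justifies the guard as described below. When a transition $t$ is taken, the registers and timers are updated and priority $\Omega(t)+2$ is visited. When a pass is accepted, $\mathtt{inc}$ is executed, the current phase is set to $0$, and priority $1$ is visited if $q\notin F$. All other states have priority $0$.

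At phase $u$, clock $x$ has value $y_x+u-r_x$. A parameter-free atom is thus either decided by the state or equivalent to a comparison of $u$ with $r_x$, which the player asserts. Atoms that $[N]$ makes constant are also decided by the state. A test of scale $j$ is *proved* by $O_j$ in the following way.

- For a large test, it executes $\mathtt{assert}_j\ y_x$.
- For a small test, the ends of the interval have phases $r_x$ and $u$, and their integer parts differ by $y_x-c$. If $|y_x-c|\ge2$, the interval is empty or longer than $1$, and the state decides the test. Otherwise the interval meets at most two time units. Then $O_j$ writes two phases with $\mathtt{write}_j$, names a unit for each, and asserts that the two dates are strictly increasing and lie in the interval.

A proof can succeed iff the test holds. If a test occurs in a guard of $O_j$, then $O_j$ must prove it. If it occurs negated in a guard of the other player, then $O_j$ may challenge the move. It then wins if it proves the test and loses otherwise.

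Hence a player can justify a true guard against any challenge, and the opponent can win at once against a false guard. Strategies therefore transfer in both directions. The number of states is $(C+3)^{|X|}$ times a polynomial. ∎

## 3. The guessing game

We fix a scale game $\mathcal S$ with state set $S$ and priorities at most $d$. We build a finite game that does not depend on $N$.

Suppose that a register receives a value between two known points of $\Gamma_j$. We would like to know whether another point of $\Gamma_j$ lies between them. A finite abstraction cannot tell, so we ask the owner of $j$. The owner gains nothing by hiding points, since only it can be required to write them. It could gain by inventing points, and the winning condition will deal with that.

### 3.1. Frames

A *frame* is a finite linearly ordered set of *points*, considered up to isomorphism, with the following data. Each point has a *level*, which is $0$, a small scale, or $\infty$. There are exactly two points of level $0$, the least and the greatest. Each register sits on a point other than the greatest.

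Points of finite level are called *marks*. A mark of level $j$ stands for an element of $\Gamma_j$. For a small scale $j$ and a point $p$ of level greater than $j$, the *$j$-gap* of $p$ is the open interval between the nearest marks of level at most $j$ on either side of $p$.

To *clean* a frame is to delete all points except the two of level $0$, the points that carry a register, and the ends of the gaps of these last points. A clean frame has at most $n(2k+1)+2$ points. We put $m=n(2k+1)+3$.

### 3.2. Moves

A position of the *guessing game* consists of a state of $\mathcal S$, a frame, a set of *$j$-expired* timers for each large scale $j$, and the progress made in the current instruction. Initially the frame has two points, all registers sit on the least one, and no timer is expired. Successor states are chosen as in $\mathcal S$, and a position has the priority of its state.

An instruction $\mathtt{write}\ r$ or $\mathtt{write}_j\ r$ of a player $W$ is played in three steps.

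1. $W$ puts $r$ on an existing point other than the greatest, or on a new point $p$ of level $\infty$ inserted between two adjacent points. The frame is cleaned.
2. If a new point $p$ was created, there is one *stage* for each small scale $i$, in increasing order. In stage $i$, if $p$ is the only point in its $i$-gap, then $O_i$ may *cut* as many times as it wishes before ending the stage. Each cut is answered by $W$ in one of three ways:
   - a mark of level $i$ is inserted just before $p$;
   - a mark of level $i$ is inserted just after $p$;
   - $p$ itself becomes a mark of level $i$, which ends step 2.

   The frame is cleaned after each answer.
3. In the case of $\mathtt{write}_j$, player $W$ loses if $r$ now sits on a point of level greater than $j$.

Comparisons of registers are evaluated in the frame. Just before each $\mathtt{inc}$, the owner of each large scale $j$ in turn may declare any timers $j$-expired. The instruction $\mathtt{reset}\ y$ removes $y$ from all the sets of expired timers. The assertion $\mathtt{assert}_j\ y$ is false iff $y$ is $j$-expired. As in $\mathcal S$, a false assertion loses at once.

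Each elementary choice, each cleaning and each $\mathtt{inc}$ is a separate move. Frames thus never have more than $m$ points.

**Lemma 3.1.** *A move does not change the gaps of a point that it keeps, except for the point $p$ during step 2.*

*Proof.* Let $q$ be such a point, of level greater than $j$. Inserting a point of level greater than $j$ does not affect $j$-gaps. A mark of level $i\le j$ is created only in an $i$-gap that contains no point but $p$. The $j$-gap of $q$ lies within a different $i$-gap, so it is not affected.

Now consider a cleaning. If $q$ carries a register, the ends of its $j$-gap are kept. Otherwise $q$ is an end of the $i$-gap of a point $q'$ that carries a register, for some $i>j$. No mark of level at most $j$ lies between $q$ and $q'$. So they have the same $j$-gap, and its ends are kept. ∎

### 3.3. Zeno threads

A move adds one mark, deletes some marks, or leaves the marks unchanged. Marks of two successive frames can therefore be compared, in the frame that contains both.

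**Definition 3.2 (Thread).** Let $j$ be a small scale. A *$j$-thread* of a play is a sequence of marks of level at most $j$, taken one from each of a sequence of successive frames, that is non-decreasing or non-increasing. A step of the thread is *strict* if the mark changes. The thread is *Zeno* if it has infinitely many strict steps.

Like the dates of a Zeno run, a Zeno thread advances forever inside a bounded interval. This cannot happen in the finite set $\Gamma_j$.

**Definition 3.3 (Winning condition).** An infinite play *violates* a small scale $j$ if it has a Zeno $j$-thread. It violates a large scale $j$ if it executes $\mathtt{inc}$ infinitely often and, from some moment on, some timer is never reset and never $j$-expired.

If a play violates some scale, the owner of the least violated scale loses. Otherwise the parity condition decides.

**Proposition 3.4.** *There is a deterministic parity automaton for the winning condition whose product with the guessing game has $|S|\cdot2^{\mathrm{poly}(n,k,d)}$ vertices and $\mathrm{poly}(n,k,d)$ priorities. One player has a positional winning strategy in this product, and this player can be computed in time $(2|S|)^{\mathrm{poly}(n,k,d)}$.*

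*Proof.* There are $|S|\cdot2^{\mathrm{poly}(n,k)}$ positions. We represent immediate losses by sinks.

For each scale $j$, the plays that violate $j$ are recognized by a nondeterministic Büchi automaton with $O(m)$ states that reads the moves. For a small scale, it guesses a thread and stores its direction and the rank of its current mark. For a large scale, it guesses the timer and the moment. A Büchi automaton with $h$ states has an equivalent deterministic parity automaton with $2^{O(h\log h)}$ states and $O(h)$ priorities [24].

We run the $k$ deterministic automata in parallel. The winner depends only on which priorities of these automata, and of $\mathcal S$, occur infinitely often. This is a Muller condition on $O(km+d)$ colours, where the colours of one move are read one after the other. Latest appearance records [26] turn a Muller condition on $h$ colours into a parity condition, with $2^{O(h\log h)}$ states and $O(h)$ priorities. Finally, a parity game with vertex set $V$ and $h$ priorities is positionally determined and can be solved in time $|V|^{O(h)}$ [27]. ∎

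## 4. From guesses to values

Let $V$ be the vertex set of the product in Proposition 3.4. Let $A$ be its winner, which may be either player, and let $\sigma$ be a positional winning strategy of $A$. For a scale vector $N$, put

$$H_j=|V|\cdot m\cdot(N_{j-1}+2)^{m+n}.$$

Note that $H_j$ does not depend on $N_j,\dots,N_k$. We say that $N$ is *good for $A$* if $N_j\ge4^{H_j}N_{j-1}$ for every scale $j$ owned by $A$.

**Proposition 4.1.** *If $N$ is good for $A$, then $A$ has a winning strategy in $\mathcal S$ with $N$.*

We fix such an $N$. The proof uses two lemmas about plays whose guesses agree with $N$. In a play of the guessing game, the value of a timer is the number of $\mathtt{inc}$ moves since its last reset, or since the start. A play is *realized* if each mark has been given a value, which it keeps until it is deleted, such that:

- **(R1)** marks of level $j$ have values in $\Gamma_j$, and in each frame the values increase strictly along the order;
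- **(R2)** at every moment and for every large scale $j$, every timer that is not $j$-expired is at most $N_j$.

An infinite realized play violates no scale.

**Lemma 4.2.** *Let $\rho$ be a finite realized play consistent with $\sigma$, and let $j$ be a scale owned by $A$.*

1. *If $j$ is small, every $j$-thread of $\rho$ has fewer than $H_j$ strict steps.*
2. *If $j$ is large, every timer that is not $j$-expired at the end of $\rho$ is less than $H_j$.*

*Proof.* The *signature* of a moment of $\rho$ consists of:

- the current vertex of $V$;
- the values of the marks of level less than $j$, listed in order;
- the numbers $\min(y,N_{j-1}+1)$ for all timers $y$.

These marks have values in $\Gamma_{j-1}$, so there are at most $H_j/m$ signatures.

Let $s<s'$ be moments with the same signature. Let $\rho'$ be the infinite play that follows $\rho$ up to $s$ and then repeats forever the moves between $s$ and $s'$. It is consistent with $\sigma$, as $\sigma$ is positional. We claim that $\rho'$ violates no scale $i<j$.

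Let $i<j$ be small. In each repetition, give the marks of level less than $j$ the values that they have in the original segment. Consecutive repetitions agree where they meet, since the signatures are equal. Along an $i$-thread of $\rho'$, these values are monotone and change at every strict step. They lie in the finite set $\Gamma_i$, so the thread is not Zeno.

Let $i<j$ be large. Suppose that the segment contains an $\mathtt{inc}$ and does not reset the timer $y$. Then $y$ is greater at $s'$ than at $s$. Equality of the signatures forces $y>N_{j-1}\ge N_i$ at $s$. By (R2), $y$ is $i$-expired at $s$, and it remains so in $\rho'$. This proves the claim.

As $\sigma$ is winning and $A$ owns $j$, it follows that $\rho'$ does not violate $j$ either.

For (1), suppose that a $j$-thread has $H_j$ strict steps. Choose $H_j+1$ moments separated by strict steps. At two of them, the signatures are equal and the mark of the thread has the same rank in the frame. Repeating the thread between these two moments gives a Zeno $j$-thread of the corresponding play $\rho'$, a contradiction.

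For (2), suppose that $y\ge H_j$ and $y$ is not $j$-expired at the end of $\rho$. Since its last reset, $y$ has never been $j$-expired and has taken at least $H_j+1$ values. Two moments of this period with different values of $y$ have the same signature. The corresponding play $\rho'$ violates $j$, again a contradiction. ∎

We now say how values are chosen. Suppose that a mark of level $i$ is created in an $i$-gap whose ends have values $e<f$. The *midpoint rule* gives it the value

$$e+\frac1{N_i}\left\lfloor \frac{N_i(f-e)}2\right\rfloor .$$

The gap contains no other mark, so this preserves (R1) whenever $f-e\ge2/N_i$. The next lemma shows that $A$ always has this much room.

**Lemma 4.3.** *Let $\rho$ be a finite play consistent with $\sigma$ and realized by the midpoint rule. Let $j$ be a small scale owned by $A$. In the last frame of $\rho$, distinct marks of level at most $j$ are at distance at least $2/N_j$.*

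*Proof.* We identify marks with their values. Let $t$ be the last moment and let $a_t<b_t$ be two such marks. Going backwards, let $a_s$ be the greatest mark of level at most $j$ at moment $s$ with $a_s\le a_{s+1}$. Let $b_s$ be the least such mark with $b_s\ge b_{s+1}$. Both sequences are $j$-threads, and $[a_0,b_0]=[0,1]$. By Lemma 4.2, the interval $[a_s,b_s]$ changes at most $2H_j-2$ times.

Put $\ell_s=N_j(b_s-a_s)$, which is an integer. The interval changes between $s$ and $s+1$ only when $a_{s+1}$ or $b_{s+1}$ is a new mark. This mark has a level $i\le j$ and is created in an $i$-gap $(e,f)$ that contains no other mark. Hence $[e,f]\subseteq[a_s,b_s]$. The new mark splits $[e,f]$ into two parts, and $[a_{s+1},b_{s+1}]$ is obtained by removing one of them.

- If $i<j$, the part that is kept has distinct ends in $\Gamma_{j-1}$. So $\ell_{s+1}\ge N_j/N_{j-1}\ge4^{H_j}$.
- If $i=j$, the midpoint rule gives $\ell_{s+1}\ge\ell_s-\lceil\ell_s/2\rceil=\lfloor\ell_s/2\rfloor$.

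Since $\ell_0=N_j\ge4^{H_j}$, after $h$ changes we have $\ell_s\ge2^{2H_j-h}$. Thus $\ell_t\ge2$. ∎

*Proof of Proposition 4.1.* While playing $\mathcal S$, player $A$ builds a play of the guessing game. In that play it makes its own moves according to $\sigma$, and it also chooses the moves of $\bar A$. All marks get their values by the midpoint rule. We maintain three invariants.

- **(I1)** The play is realized.
- **(I2)** Between instructions, the points of level $\infty$ also have values. All values increase strictly along the frame, and each register of $\mathcal S$ holds the value of its point.
- **(I3)** For each small scale $j$ owned by $\bar A$, the $j$-gap of every point of level greater than $j$ has length $1/N_j$. The new point $p$ of a write is exempt until the end of stage $j$.

They hold initially. Choices of successor states are copied from one game to the other.

*Cuts.* In a stage $j$ owned by $A$, the strategy $\sigma$ decides when to cut. Lemma 4.3 ensures that (R1) is preserved. In a stage $j$ owned by $\bar A$, we let $\bar A$ cut as long as cutting is allowed and the $j$-gap of $p$ has length at least $2/N_j$. This also preserves (R1). Every stage is finite, because each cut either ends step 2 or shortens a gap with ends in $\Gamma_j$.

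Suppose that a stage $j$ owned by $\bar A$ ends with $p$ still of level $\infty$. Then the $j$-gap of $p$ has length $1/N_j$. Indeed, either $\bar A$ has cut it down to that length, or it contains another point, to which (I3) applies. The marks created in later stages lie in this same $j$-gap and do not change it. Together with Lemma 3.1, this shows that (I3) is preserved.

*Writes of $A$.* The strategy $\sigma$ places the register and answers the cuts. If the register ends on a new point of level $\infty$, we give that point any value strictly between those of its neighbours. Player $A$ then writes the value of the point in $\mathcal S$. For $\mathtt{write}_j$, the point has level at most $j$ because $\sigma$ is winning. Its value is thus in $\Gamma_j$, and the move is legal.

*Writes of $\bar A$.* Suppose that $\bar A$ writes $u$ in $\mathcal S$. If some point has value $u$, the register is put there. Otherwise a new point with value $u$ is inserted at its place in the order, and each cut is answered by comparing $u$ with the value given by the midpoint rule. For $\mathtt{write}_j$ we have $u\in\Gamma_j$, so $u$ cannot lie inside a $j$-gap of length $1/N_j$. By (I3), the register ends on a point of level at most $j$, and the guessing play goes on.

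*Increments.* Let $j$ be a large scale. If $A$ owns $j$, then $\sigma$ makes the declarations. By Lemma 4.2, the timers that remain unexpired are less than $H_j\le N_j$, so (R2) holds after the $\mathtt{inc}$. If $\bar A$ owns $j$, we let it declare $j$-expired exactly the timers of value at least $N_j$. Then (R2) is preserved, and between instructions a timer is $j$-expired iff it exceeds $N_j$.

*Assertions.* A comparison of registers has the same truth value in both games, by (I2). So does an assertion $\mathtt{assert}_j$ of $\bar A$, by the previous paragraph. An assertion of $A$ is true in the guessing game because $\sigma$ is winning. It is then true in $\mathcal S$, by (I2) or (R2).

Therefore, if the play of $\mathcal S$ stops, $\bar A$ has lost. If it is infinite, so is the guessing play. That play is realized, so it violates no scale. As it is consistent with $\sigma$, the parity condition favours $A$. Both plays visit the same sequence of states of $\mathcal S$, so $A$ wins. ∎

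## 5. EXPTIME-completeness of the quantified L/U problem

We can now prove Theorem 1.3.

### EXPTIME-membership

We rewrite the parameters as in Section 2.1, build the scale game of Lemma 2.3, and compute the winner $A$ of its guessing game. The number $|S|$ is exponential in the input, while $n$, $k$ and $d$ are polynomial. By Proposition 3.4, this takes exponential time. We claim that the sentence is true iff $A$ is Controller.

View the quantifiers as a preliminary game, in which the owners choose $z_1,\dots,z_k$ in turn. It suffices to show that $A$ can force a valuation under which it wins $\mathcal G$. Player $A$ builds a scale vector along the way.

- If $A$ owns $j$, it sets $N_j=\max(K^3,4^{H_j})\cdot N_{j-1}$ and chooses the magnitude $KN_j$. This is possible because $H_j$ depends only on the game and on $N_{j-1}$.
- If $\bar A$ owns $j$ and chooses the magnitude $\mu_j$, then $A$ takes for $N_j$ the least multiple of $N_{j-1}$ that is at least $K^3N_{j-1}$ and at least $K\mu_j$.

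The resulting vector $N$ is good for $A$. By Proposition 4.1 and Lemma 2.3, $A$ wins $\mathcal G$ under $[N]$. By Lemmas 2.1 and 1.1, it wins under $\pi^A(N)$. The valuation actually chosen agrees with $\pi^A(N)$ on the parameters of $A$, and gives those of $\bar A$ magnitudes $\mu_j\le N_j/K$. It is therefore at least as good for $A$, and Lemma 1.1 proves the claim.

The proof also bounds the values. For a fixed instance, $A$ needs only a magnitude $2^{\mathrm{poly}(\mu)}$, where $\mu\ge1$ bounds the magnitudes chosen earlier. Indeed $N_{j-1}=O(\mu)$, and $H_j$ is polynomial in $N_{j-1}$. Proposition 1.4 shows that an exponential cannot be avoided.

### EXPTIME-hardness

Hardness is standard and holds without parameters. We recall the argument to match our definitions. A *countdown game* is given by a graph with positive binary weights, an initial vertex and a target $c$. In each round the first player picks a weight available at the current vertex, and the second picks an outgoing edge of that weight. The first player wins if the total weight reaches exactly $c$. Deciding the winner is EXPTIME-complete [20].

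We use two clocks $x$ and $y$, and only odd priorities. From a vertex $s$, Controller picks an available weight $w$ by a transition with guard $x=w$ that resets $x$ and leads to a state $(s,w)\in F$. From there, Environment has a transition with guard $x\le0$ for each edge of weight $w$ from $s$. From every vertex, Controller can enter a sink in $F$ under the guard $x\le0\wedge y=c$. Controller wins this game iff the first player wins the countdown game. ∎

## 6. Discussion

### 6.1. Dwell times

We return to the question of the introduction. Given a timed game without parameters, add one clock for each player, reset on each of its transitions. From the second move of that player on, require this clock to be at least $\delta$ for Controller and at least $\varepsilon$ for Environment. This takes two extra bits in the state. The result is an L/U game, and it has no Zeno play when $\delta,\varepsilon>0$.

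**Corollary 6.1.** *For a timed game as in Section 1.1 without parameters, one can decide in exponential time whether for every positive dwell time of Environment there is a positive dwell time with which Controller wins. The same holds for the question whether one positive dwell time of Controller wins against every positive dwell time of Environment.*

Unknown deadlines can be added to the same sentence. To give a player a deadline $P$, let its opponent move to a winning sink when the relevant clock exceeds $P$. This respects the L/U restriction. For example, the prefix $\forall\varepsilon\,\forall P\,\exists\delta\,\exists P'$ asks whether every environment with bounded speed and bounded response time can be controlled with bounded speed and bounded response time.

### 6.2. Sampling rates

Another way to exclude Zeno behaviours is to combine a dwell time with sampling. A *rate parameter* $\nu$ ranges over the positive integers. It occurs only in atoms "the current date is a multiple of $1/\nu$", and only in the guards of its owner. As before, the owner is determined by the quantifier.

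**Theorem 6.2.** *The quantified L/U problem remains EXPTIME-complete when the prefix also contains rate parameters, each occurring only in the guards of its owner.*

*Proof.* Treat a rate parameter as a small scale $j$, and give it the value $N_j$ in both $[N]$ and $\pi^A(N)$. Lemma 2.1 is unaffected. In Lemma 2.3, the owner justifies the new atom by executing $\mathtt{write}_j$ and asserting that the value equals the phase of its move. In Section 5, player $A$ chooses $\nu=N_j$ for its own rates. When $\bar A$ chooses a rate $\nu$, player $A$ sets $N_j=K^3\nu N_{j-1}$. Every multiple of $1/\nu$ is a multiple of $1/N_j$, so the rate $\nu$ is at least as good for $A$ as the rate $N_j$. ∎

In particular, one can decide whether for every sampling rate of the environment there is a winning rate for the controller. This contrasts with the undecidability of control with an unknown sampling rate in [9], where a single rate governs the whole system.

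### 6.3. How restrictive are the restrictions

We have assumed that parameters are monotone and that no constraint relates two of them. Both assumptions are needed, even for one player, existential quantifiers and reachability.

Without the first, we have the undecidable problem of [3]. One parameter already suffices for undecidability [23, 7].

Without the second, we can simulate that problem, as observed in [8]. Replace each parameter $p$ by $p^+$ in the atoms that raising $p$ weakens, and by $p^-$ in the others. This gives an L/U game. By Lemma 1.1, it is won under some valuation with $p^+\le p^-$ for all $p$ iff the original game is won under some valuation.

## 7. Conclusion

We have shown that for L/U timed parity games with independent parameters, an arbitrary prefix of quantifiers leaves the problem of finding the winner EXPTIME-complete. The values of the parameters may depend exponentially on one another, but the algorithm needs only their order, their owners and the ends towards which they tend. Each parameter is replaced by an $\omega$-regular condition, which for a small parameter forbids a form of Zeno behaviour.

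For games, this places dwell times and sampling rates in the same complexity class as Zenoness itself. It does not show that they are cheaper when a zone graph is given, which is the setting of [16]. Frames refine regions, and it would be useful to have a version of the guessing game that works on zones. We have also not considered parametric diagonal constraints or imperfect information, and we do not describe the set of all winning valuations.
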